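# On the optimal noise exponent in the smoothed analysis of the DBA algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** DTW Barycenter Averaging (DBA) computes a mean of length $k$ for $n$ sequences of $m$ points in $\mathbb R^d$ by alternately aligning and averaging. Brüning, Driemel, Ergür and Röglin showed that, for fixed $n$ and $d\ge2$, its expected number of iterations under Gaussian noise of standard deviation $\sigma$ is at most $\mathrm{poly}(m,k)\,\sigma^{-2}$. We prove that the exponent $2$ is optimal for every fixed $n\ge2$. For every fixed $n\geq 2$ and $d\ge1$, we construct sequences of length $O(\log^2(1/\sigma))$ and an initial assignment, both chosen before the noise, on which DBA performs $\Omega(\sigma^{-2}/\log^{11}(1/\sigma))$ iterations with high probability. We also extend the upper bound to $d=1$, so the exponent is exactly $2$ already for two univariate time series. The construction tolerates adversarial perturbations. It therefore also shows that the potential function bound of Brüning et al. is tight up to polylogarithmic factors, and that DBA can take $U^2/\mathrm{polylog}(U)$ iterations on two time series of polylogarithmic length with values in $\{0,\dots,U\}$.

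## 1 Introduction

The DBA algorithm of Petitjean, Ketterlin and Gançarski [11] is a standard heuristic for averaging time series under dynamic time warping (DTW). It aligns every input sequence to the current mean and then moves each point of the mean to the average of the points aligned to it. The algorithm terminates after finitely many iterations (see Schultz and Jain [12]). It need not find an optimal mean, which is NP-hard to compute [5].

The number of iterations was first studied by Brüning, Driemel, Ergür and Röglin [4]. They adapted Vattani's construction for $k$-means [13] to obtain two planar sequences on which DBA needs $2^{\Omega(k)}$ iterations. They also showed that noise removes this behaviour when $n$ is constant. If $d\ge2$ and an input in $[0,1]^d$ is perturbed by Gaussians of standard deviation $\sigma\le1$, the expected number of iterations is $\widetilde O(n^2m^{8n/d+6}d^4k^6\sigma^{-2})$ [4, Theorem 9]. They give no smoothed lower bound, and neither result covers univariate time series.

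The exponent of $1/\sigma$ measures how much noise is needed to destroy bad instances. For the simplex method, the optimal dependence on $\sigma$ was determined by Bach and Huiberts [2]. For $k$-means, the polynomial bound of Arthur, Manthey and Röglin [1] has exponent $6$. Related lower bounds for local search include an exponential worst-case bound for the Hartigan–Wong method on the line [9] and a superpolynomial smoothed bound for 3-FLIP [10]. In those two results the adversary chooses among the improving moves, a freedom that DBA does not offer.

**Objective.** We ask whether the factor $\sigma^{-2}$ for DBA can be improved. It comes from a pessimistic estimate: an iteration moves the mean by roughly $\sigma$ or more, so it lowers the cost by roughly $\sigma^2$ or more. To match this estimate, DBA must release a substantial part of its cost in portions of nearly the smallest possible size.

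The known instance is far from doing so. Its analysis gains a factor of two per gadget, while the radii of the gadgets grow by a factor of about $40$. Counting only gadgets larger than the noise suggests an exponent of about $0.19$. To reach exponent $2$, doubling the running time may cost only a factor $\sqrt2$ in scale.

**Overview.** In Section 2 we prove an upper bound of $O(n^6m^{8n+6}dk^{11}\sigma^{-2})$ that includes the case $d=1$. A single iteration does not provide enough randomness there, so we consider several consecutive iterations, as is common in smoothed analysis [1, 6].

Section 3 contains the main construction. We let DBA turn a train of $K$ gears, each turning $q$ times as far as the previous one. The size of the gears decreases by a factor of only $\sqrt q$ per stage, and a maximum principle shows that they never slip. Multiplying angles along a chain is also the idea behind Nesterov's Chebyshev–Rosenbrock functions [7, 8]. Gadgets in which an alignment selects one of many blocks are familiar from hardness proofs for DTW [3, 5]. Our gadgets must in addition survive averaging, and must be no larger than the gears require.

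In Section 4 we deduce that, for fixed $n\ge2$ and $d\ge1$, the smoothed number of iterations can be $\sigma^{-2}/\mathrm{polylog}(1/\sigma)$ with $m$ and $k$ polylogarithmic in $1/\sigma$. More generally, for $k\geq 8$, $m\ge ck^3$ and all $0<\sigma\le1$, it lies between
$$\min\{\sigma^{-2}/\mathrm{poly}(m),\ m^{\Omega(k)}\}\quad\text{and}\quad\min\{\sigma^{-2}\,\mathrm{poly}(m),\ m^{O(k)}\}.$$
Section 5 treats well-separated inputs and integer inputs. As in [4], all our lower bounds use an initial assignment chosen together with the unperturbed instance.

### 1.1 Preliminaries

Write $[n]=\{1,\dots,n\}$. A *warping path* leads from $(1,1)$ to $(m,k)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Let $\gamma_1,\dots,\gamma_n\in(\mathbb R^d)^m$ be the input. An *assignment map* $\pi$ consists of one warping path for each input sequence. Let $S_j(\pi)\subseteq[n]\times[m]$ be the set of input positions matched to $j\in[k]$. These sets determine $\pi$. Each consists of one nonempty interval per sequence, so there are at most $m^{2nk}$ assignment maps.

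For $C=(c_1,\dots,c_k)\in(\mathbb R^d)^k$, let
$$\Psi_\pi(C)=\sum_{j=1}^k\ \sum_{(i,p)\in S_j(\pi)}\|\gamma_{i,p}-c_j\|^2 .$$
We call $\pi$ *optimal for $C$* if it minimizes this value. The minimum is the sum of the DTW distances from $C$ to the input sequences. The *mean* $C_\pi$ has as its $j$-th point $c_j(\pi)$ the average of the points at the positions in $S_j(\pi)$. The *cost* of $\pi$ is $\Phi(\pi)=\Psi_\pi(C_\pi)$.

### 1.2 The DBA algorithm

DBA starts from an assignment map $\pi_0$. In iteration $t$ it computes a map $\pi_t$ that is optimal for $C_{\pi_{t-1}}$, with ties broken arbitrarily. It stops at the first $t$ with $\Phi(\pi_t)=\Phi(\pi_{t-1})$. We denote this $t$ by $T$.

Since $\Psi_\pi(C)=\Phi(\pi)+\sum_j|S_j(\pi)|\,\|c_j-c_j(\pi)\|^2$, we have
$$\Phi(\pi_{t-1})\ \ge\ \Psi_{\pi_t}(C_{\pi_{t-1}})\ \ge\ \Phi(\pi_t)+\|C_{\pi_t}-C_{\pi_{t-1}}\|^2. \tag{1}$$
Hence $\pi_0,\dots,\pi_{T-1}$ are distinct and $T\le m^{2nk}$. For $t=T$ equality holds throughout (1), so $\pi_{T-1}$ is optimal for its own mean.

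In the *smoothed model*, an adversary chooses the input points in $[0,1]^d$. Every coordinate then receives independent Gaussian noise with mean $0$ and standard deviation $\sigma\in(0,1]$.

## 2 Upper bound

The following theorem supplies the case $d=1$, which is not covered by [4, Theorem 9].

**Theorem 1.** *For every $d\ge1$, the expected number of iterations in the smoothed model is $O(n^6m^{8n+6}dk^{11}\sigma^{-2})$, even if $\pi_0$ is chosen after the noise.*

For nonempty $S\subseteq[n]\times[m]$, let $u_S\in\mathbb R^{nm}$ equal $1/|S|$ on $S$ and $0$ elsewhere. A *difference* is a vector $u_S-u_{S'}$, where $S$ and $S'$ each consist of one nonempty interval per sequence. There are at most $m^{4n}$ differences. If $y\in\mathbb R^{nm}$ lists the first coordinates of the input points, then the first coordinate of $c_j(\pi)-c_j(\pi')$ is $\langle u_{S_j(\pi)}-u_{S_j(\pi')},y\rangle$.

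**Lemma 2.** *Let $\Pi$ be a set of more than $k^4$ assignment maps. Then two of the vectors $u_{S_j(\pi)}-u_{S_j(\pi')}$, with $\pi,\pi'\in\Pi$ and $j\in[k]$, are linearly independent.*

*Proof.* Suppose all of them are multiples of one vector $v\ne0$. Fix positions $p^+$ and $p^-$ at which $v$ is largest and smallest, respectively.

Take distinct $\pi,\pi'\in\Pi$ and an index $j$ for which $S=S_j(\pi)$ and $S'=S_j(\pi')$ differ. After possibly swapping $\pi$ and $\pi'$, the vector $u_S-u_{S'}$ is a positive multiple of $v$. If $S\setminus S'$ is nonempty, this vector attains its maximum exactly on $S\setminus S'$, so $p^+\in S\setminus S'$. Otherwise $S'\setminus S$ is nonempty, and in the same way it contains $p^-$.

A map in $\Pi$ is therefore determined by the two intervals of $[k]$ to which it matches $p^+$ and $p^-$. This gives $|\Pi|\le k^4$, a contradiction. ∎

*Proof of Theorem 1.* Let $\Delta$ be the minimum of $\max\{\langle v,y\rangle^2,\langle v',y\rangle^2\}$ over all pairs of linearly independent differences $v,v'$, with $\Delta=\infty$ if there is no such pair.

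A fixed pair has a nonzero $2\times2$ minor. This minor is a rational number with denominator at most $(nm)^4$. Conditioned on all other entries of $y$, the pair $(\langle v,y\rangle,\langle v',y\rangle)$ thus has density at most $(nm)^4/(2\pi\sigma^2)$. A union bound gives
$$\Pr[\Delta\le x]\le Ax/\sigma^2,\qquad A=m^{8n}(nm)^4 .$$

By Lemma 2, any $k^4+1$ consecutive maps among $\pi_0,\dots,\pi_{T-1}$ include two whose means are at distance at least $\sqrt\Delta$. By (1) and the Cauchy–Schwarz inequality, the corresponding $k^4$ iterations lower the cost by at least $\Delta/k^4$. Hence $T\le k^4+k^8\Phi(\pi_0)/\Delta$.

For every $\pi_0$ we have $\Phi(\pi_0)\le\Psi_{\pi_0}(0)\le2k(nmd+\chi)$, where $\sigma^2\chi$ is the sum of the squared noise coordinates. Put $N=m^{2nk}$. Since $\mathbb E[e^{\chi/4}]=2^{nmd/2}$, we have $\chi\le4(nmd+\ln N)$ except with probability at most $1/N$. The exceptional event contributes at most $1$ to $\mathbb E[T]$, because $T\le N$. With $H=10k^9(nmd+\ln N)$ we obtain
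$$\mathbb E[T]\le1+k^4+\mathbb E\big[\min\{N,H/\Delta\}\big]\le2+k^4+\int_1^N\frac{AH}{\sigma^2t}\,dt=2+k^4+\frac{AH\ln N}{\sigma^2}.$$
The theorem follows from $\ln N\le2nmk$. ∎

## 3 Lower bound

Fix integers $q\ge2$ and $K\ge1$, and set
$$\alpha=\frac1{20q},\qquad L=400qK,\qquad h=\frac{2\pi}L,\qquad\tau=\frac{h^2}{20},\qquad r_i=q^{-i/2}.$$
We first analyse an abstract process and then build an input on which DBA performs it.

### 3.1 A train of gears

Let $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$. For $i\in[K]$ and an angle $\vartheta$, define $z_i(\vartheta)\in(\mathbb R^2)^K$ as follows.

- Its $i$-th component is $r_ie(\vartheta)$. For $i=1$ we add the constant $\alpha r_1e(1)$ to this component.
- If $i<K$, its $(i+1)$-st component is $\alpha r_{i+1}e(q\vartheta)$.
- All other components are zero.

The function $z_i$ has period $2\pi$, and $\|z_i(\vartheta)\|\le2r_i$.

A *state* is a vector $\theta\in(h\mathbb Z)^K$. We do not reduce its entries modulo $2\pi$. With the constant $\theta_0=1/q$, the vector $x(\theta)=\sum_{i=1}^Kz_i(\theta_i)$ has components
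$$x_i(\theta)=r_i\big(e(\theta_i)+\alpha\,e(q\theta_{i-1})\big).$$
We say that $\theta\to\theta'$ is a *step* if, for every $i\in[K]$, we have $|\theta_i'-\theta_i|\le\pi$ and
$$\langle z_i(\theta'_i),x(\theta)\rangle\ \ge\ \max_{\vartheta\in h\mathbb Z}\langle z_i(\vartheta),x(\theta)\rangle-\tau r_i^2. \tag{2}$$
So all gears simultaneously choose a nearly best angle. The tolerance in (2) will absorb the noise. A state $\theta$ is *at rest* if $\theta\to\theta$ is a step.

The *lag* of gear $i\in[K]$ is $\varphi_i=q\theta_{i-1}-\theta_i$. We set $\varphi_{K+1}=0$.

**Lemma 3.** *Consider any sequence of steps that starts at $\theta=0$.*

1. *All lags stay in $[0,1]$, and each step changes each angle by at most $1/(2q)$.*
2. *If a state of the sequence is at rest, then all its lags are below $1/4$, and at least $q^K$ steps precede it.*

*Proof.* Up to a term independent of $\delta$, the value $r_i^{-2}\langle z_i(\theta_i+\delta),x(\theta)\rangle$ equals $G(\delta)=\cos\delta+R(\delta)$, where
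$$R(\delta)=\alpha\cos(\delta-\varphi_i)+\frac\alpha q\cos(q\delta+\varphi_{i+1})+\frac{\alpha^2}q\cos(q\delta).$$
The last two terms are absent for $i=K$. In all cases,
$$\omega_i:=R'(0)=\alpha(\sin\varphi_i-\sin\varphi_{i+1}),\qquad|R''|\le\alpha+\alpha q+\alpha^2q\le\tfrac1{10}.$$
The two sines have the same coefficient because $r_{i+1}^2=r_i^2/q$. For $|\delta|\le\pi$ we have $\delta^2/5\le1-\cos\delta\le\delta^2/2$, and therefore
$$\omega_i\delta-\tfrac{11}{20}\delta^2\ \le\ G(\delta)-G(0)\ \le\ \omega_i\delta-\tfrac3{20}\delta^2. \tag{3}$$

We prove the first claim by induction. Initially $\varphi_1=1$ and all other lags are $0$. Consider a step and let $\delta_i=\theta_i'-\theta_i$. If $\delta_i\ne0$, then $|\delta_i|\ge h$, so (2) gives $G(\delta_i)-G(0)\ge-\tau\ge-\delta_i^2/20$. By (3), $\omega_i\delta_i\ge\delta_i^2/10$. Thus $\delta_i$ has the sign of $\omega_i$, and $|\delta_i|\le10|\omega_i|$. The sine is increasing and $1$-Lipschitz on $[0,1]$. Whether or not $\delta_i=0$, we can therefore write
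$$\delta_i=\kappa_i(\varphi_i-\varphi_{i+1})\qquad\text{with}\qquad 0\le\kappa_i\le10\alpha=\frac1{2q}.$$
In particular $|\delta_i|\le1/(2q)$. The new lag is
$$\varphi_i'=(1-q\kappa_{i-1}-\kappa_i)\varphi_i+q\kappa_{i-1}\varphi_{i-1}+\kappa_i\varphi_{i+1},$$
where the terms with $\kappa_0$ are omitted for $i=1$. This is a convex combination of numbers in $[0,1]$, which proves the first claim.

In a state at rest, $G(h)-G(0)\le\tau$ holds for every gear. By (3), $\omega_i\le3h/5$, that is,
$$\sin\varphi_i-\sin\varphi_{i+1}\le12qh<\frac1{5K}.$$
Summing from $i$ to $K$ gives $\sin\varphi_i<1/5$, and so $\varphi_i<1/4$. Consequently,
$$\theta_K=q^{K-1}-\sum_{i=1}^Kq^{K-i}\varphi_i\ \ge\ \frac{q^{K-1}}2 .$$
The angle $\theta_K$ starts at $0$ and changes by at most $1/(2q)$ per step. At least $q^K$ steps are therefore needed. ∎

### 3.2 Construction

All points lie on the first coordinate axis of $\mathbb R^d$, which we identify with $\mathbb R$. We use the parameters
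$$\mu=15000q,\qquad M=3(L+1)\mu,\qquad\eta=\frac1{40000q^2M},\qquad\rho=\frac\eta4,\qquad\nu=\frac{\tau\rho^2r_K}{10n\sqrt q\,M}.$$
Note that $\nu\le\rho r_K$.

**The mean.** Let $k=6K+2$. We name the indices $1,\dots,k$, in this order, as
$$a_0,\quad a_1,W_1,b_0,\quad a_2,W_2,b_1,\quad\dots,\quad a_K,W_K,b_{K-1},\quad b_K .$$
Each $a_i$ and $b_i$ is a single index, and each *window* $W_i$ consists of four consecutive indices.

For $0\le i\le K$, *span $i$* is the interval $[a_i,b_i]$. Its *ends* are $a_i$ and $b_i$, and it has at most ten inner indices. The spans of one parity are disjoint and cover $[k]$, except possibly for the indices $1$ and $k$. The window $W_i$ lies in spans $i-1$ and $i$.

Every index $j$ has a *level* $s_j$. Both ends of span $i$ have level $r_i$. The indices of $W_i$ have levels $1.05r_i$, $1.1r_i$, $1.15r_i$ and $1.2r_i$. Since $\sqrt q\ge\sqrt2$, span $i$ has the following properties.

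- **(P1)** Every index of $[k]$ other than $a_i$ and $b_i$ has a level at distance at least $r_i/20$ from $r_i$.
- **(P2)** All levels in span $i$ lie in $(0,\sqrt q\,r_i]$. Apart from the pair of ends, any two indices in the span have levels at distance at least $r_i/(20\sqrt q)$.

Define a linear isometry $J:(\mathbb R^2)^K\to\mathbb R^k$ by sending the two unit vectors of the $i$-th component to
$$\tfrac12(1,-1,-1,1)\qquad\text{and}\qquad\tfrac1{\sqrt{20}}(-1,3,-3,1),$$
supported on $W_i$. Every vector in the image of $J$ is orthogonal to the all-ones vector and to $s=(s_1,\dots,s_k)$.

**Tracks.** A *plain track* for span $i$ is a point sequence
$$F_0\,P_1\,F_1\,P_2\cdots P_L\,F_L .$$
Each *block* $P_\ell$ has one point for each inner index $j$ of the span, located at $s_j$, in the order of the indices. Each *filler* $F_\ell$ consists of $\mu$ equal points. In $F_0$ and $F_L$ these points lie at $r_i$. In the other fillers they lie at
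$$r_i-\frac1\mu\sum_{a_i<j<b_i}(s_j-r_i).$$

For $i\ge1$, the *active track* for span $i$ is obtained by adding the *offset* $o_\ell=\rho Jz_i(\ell h)$ to block $P_\ell$, entry by entry, for every $\ell\in[L]$. The offset is supported on the windows inside the span, and its entries sum to zero. In both kinds of track, any block together with any one of $F_1,\dots,F_{L-1}$ therefore has average exactly $r_i$.

**The input.** The sequence $\gamma_1$ is the concatenation of the active tracks for the odd spans. The sequence $\gamma_2$ consists of the plain track for span $0$, followed by the active tracks for the other even spans. The sequences $\gamma_3,\dots,\gamma_n$ are built like $\gamma_1$, but from plain tracks. If the spans of a sequence miss the index $1$, we prepend a single point at $s_1$. If they miss the index $k$, we append a single point at $s_k$.

Finally, we equalize the lengths by extending one filler $F_0$ in each shorter sequence. The numbers of tracks differ by at most one, so every track still has at most $M$ points. The common length is $m=O(q^2K^2)$.

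**Regular assignments.** For a track of span $i$ and $\ell\in[L]$, the *regular map* $f_\ell$ sends all points before $P_\ell$ to $a_i$, each point of $P_\ell$ to its own index, and all later points to $b_i$.

An assignment map is *regular* if it uses a regular map on every track and matches each single point only to its own index. It *represents* the state $\theta$ if, for every $i\in[K]$, it uses on the active track of span $i$ the map $f_\ell$ with $\ell h\equiv\theta_i\pmod{2\pi}$. Let $\pi_0$ be any regular assignment map that represents $\theta=0$.

### 3.3 Analysis

Given a mean sequence, the cost of a map $f$ from the points of a track to $[k]$ is the sum of the squared distances $\|p-c_{f(p)}\|^2$. We first show that regular maps are the cheapest ones when there are no offsets and no noise.

**Lemma 4.** *For a plain track of span $i$ and the mean sequence $s$, all regular maps have the same cost $Q_0\le qMr_i^2$. Every other nondecreasing map from the track to $[k]$ has cost at least $Q_0+r_i^2/(500q)$.*

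*Proof.* Rescale so that $r_i=1$. Sending a whole block to one end costs $\Gamma=\sum_{a_i<j<b_i}(s_j-1)^2$, and $1/400\le\Gamma\le10q$.

A filler point is at some distance $\xi\le10\sqrt q/\mu\le1/1500$ from $1$. By (P1), sending it to an index other than $a_i$ or $b_i$ increases its cost by at least $(1/20-\xi)^2-\xi^2\ge1/500$.

Define the *excess* of a map as its cost minus the cost of sending all filler points to the ends. Every regular map has excess $(L-1)\Gamma$. Its cost is at most $qM$ by (P2).

Now let $f$ be nondecreasing. Call a filler *lost* if none of its points is sent to $a_i$ or $b_i$. A lost filler contributes at least $\mu/500\ge3\Gamma$ to the excess. Label every other filler with an end that receives one of its points. The labels are nondecreasing along the track. A block between two fillers with equal labels is sent entirely to that end and contributes $\Gamma$. At most one block lies between two fillers with different labels. If $\lambda$ fillers are lost, at most $2\lambda$ blocks are adjacent to them. The excess is thus at least
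$$(L-1-2\lambda)\Gamma+3\lambda\Gamma=(L-1+\lambda)\Gamma .$$
If $\lambda\ge1$, or if $\lambda=0$ and all labels agree, the excess is at least $L\Gamma$, and we are done.

Otherwise the labels change at exactly one block $P_\ell$, and the other blocks contribute $(L-1)\Gamma$. The points of $P_\ell$ are sent into $[a_i,b_i]$. If one of them misses its own index, it contributes at least $1/(400q)$ by (P2). If a filler point misses both ends, it contributes at least $1/500$. If neither happens, monotonicity forces $f=f_\ell$. ∎

The next lemma allows errors that are proportional to the local scale. This is what lets small gears work next to large ones.

**Lemma 5.** *Suppose that every point of every track for span $i$ is within $\eta r_i$ of its position in the plain track, and that every single point for an index $j$ is within $\eta s_j$ of $s_j$. Let $C$ satisfy $\|c_j-s_j\|\le\eta s_j$ for all $j\in[k]$. Then every assignment map that is optimal for $C$ is regular.*

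*Proof.* Fix a track and rescale so that $r_i=1$. Consider a point of the track and any index $j\in[k]$. Let $D$ be the distance between the plain position of the point and $s_j$. Plain positions lie in $(0,\sqrt q]$, so $s_j\le D+\sqrt q$. The actual distance from the point to $c_j$ therefore differs from $D$ by at most $\eta(D+2\sqrt q)$. Its square differs from $D^2$ by at most
$$3\eta(D+2\sqrt q)^2\le6\eta D^2+24\eta q .$$
Put $g=1/(500q)$. By Lemma 4, every regular map costs at most $Q_0+30\eta qM$. Every other nondecreasing map costs at least
$$(1-6\eta)(Q_0+g)-24\eta qM\ \ge\ Q_0+g-36\eta qM .$$
Since $66\eta qM<g$, every regular map is strictly cheaper than every irregular nondecreasing map.

Now restrict a warping path to the track. Choosing one partner for each point gives a nondecreasing map whose cost is at most that of the restriction. If some point has two partners, there are two such choices that differ at only one point, and they cannot both be regular. So the restriction is either a regular map or is strictly more expensive than every regular map.

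Every warping path matches each single point to its own index, since it contains $(1,1)$ and $(m,k)$. If a single point has further partners, these include the neighbouring index, at positive cost. Finally, any choice of regular maps on the tracks of a sequence, together with the pairs for its single points, forms a warping path. Hence all optimal warping paths are of this form. ∎

**Lemma 6.** *Move every input point by at most $\nu$. If $\pi$ represents $\theta$ and $\pi'$ is optimal for $C_\pi$, then $\pi'$ represents a state $\theta'$ such that $\theta\to\theta'$ is a step.*

*Proof.* Let $\bar C$ be the mean of $\pi$ on the unperturbed input. We claim that
$$\bar C=s+\frac\rho n\,Jx(\theta). \tag{4}$$
An index in a window receives exactly one block point from each sequence, and the selected offsets sum to $\rho Jx(\theta)$. This proves (4) on the windows. From a track for span $i$, an end of that span receives $F_0$ or $F_L$, together with equally many blocks and inner fillers. These points have average $r_i$. From a sequence of the other parity, it receives one point located at $r_i$. This proves (4) on the ends.

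Each point of $C_\pi$ is within $\nu$ of the corresponding point of $\bar C$. Since $\|x_i(\theta)\|\le2r_i$, $\|z_i\|\le2r_i$ and $\nu\le\rho r_K$, the hypotheses of Lemma 5 hold. So $\pi'$ is regular.

Consider the active track for span $i$, first without the perturbation and with the mean $\bar C$. Both ends of the span are at $r_i$. Compared with sending every point of the track to $r_i$, the map $f_\ell$ changes the cost by
$$\sum_{a_i<j<b_i}\Big((s_j+o_{\ell,j}-\bar c_j)^2-(s_j+o_{\ell,j}-r_i)^2\Big).$$
The part of this sum that depends on $\ell$ is
$$-2\sum_jo_{\ell,j}(\bar c_j-r_i)=-\frac{2\rho^2}n\,\langle z_i(\ell h),x(\theta)\rangle. \tag{5}$$
Here we used (4) and the orthogonality properties of $J$.

Every pair matched by a regular map has distance at most $2\sqrt q\,r_i$. Passing to the perturbed input and to $C_\pi$ changes this distance by at most $2\nu$. It therefore changes the cost of a regular map by at most $10\sqrt q\,Mr_i\nu$. The map chosen by $\pi'$ is a cheapest regular map after this change. By (5), its block maximizes $\langle z_i(\ell h),x(\theta)\rangle$ up to an error of
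$$\frac n{2\rho^2}\cdot20\sqrt q\,Mr_i\nu=\tau r_ir_K\le\tau r_i^2 .$$
Choosing $\theta_i'\equiv\ell h\pmod{2\pi}$ within distance $\pi$ of $\theta_i$ gives (2). ∎

**Theorem 7.** *There is an absolute constant $c_0\ge1$ with the following property. For all integers $n\ge2$, $d\ge1$, $q\ge2$ and $K\ge1$, there are $n$ sequences of length $m\le c_0q^2K^2$ in $[0,1]^d$ and an assignment map $\pi_0$ with $k=6K+2$ such that the following holds. If every input point is moved arbitrarily by at most*
$$\frac{q^{-K/2}}{c_0\,n\,q^{13}K^5},$$
*then DBA started from $\pi_0$ performs more than $q^K$ iterations, regardless of how ties are broken.*

*Proof.* Take the construction above, with every point moved by at most $\nu$. By Lemma 6, the maps $\pi_0,\dots,\pi_{T-1}$ represent a sequence of steps that starts at $0$. The map $\pi_{T-1}$ is optimal for its own mean. Applying Lemma 6 with $\pi=\pi'=\pi_{T-1}$ shows that its state is at rest. By Lemma 3, $T-1\ge q^K$.

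We have $\tau=\Theta(q^{-2}K^{-2})$, $M=\Theta(q^2K)$ and $\rho=\Theta(q^{-4}K^{-1})$. Hence $\nu=\Theta\big(q^{-K/2}/(nq^{12.5}K^5)\big)$. All constructed points lie in $[0,2]$, so scaling by $1/2$ completes the proof. ∎

## 4 Smoothed analysis

We now obtain the main result.

**Theorem 8.** *Fix $n\ge2$ and $d\ge1$. For every sufficiently small $\sigma$, there are $n$ sequences of length $m=O(\log^2(1/\sigma))$ in $[0,1]^d$ and an initial assignment map with $k=O(\log(1/\sigma))$ such that, in the smoothed model, DBA performs*
$$\Omega\!\left(\frac1{\sigma^2\log^{11}(1/\sigma)}\right)$$
*iterations with probability at least $1-\sigma$. Consequently, the smallest $\beta$ for which the expected number of iterations is always at most $\mathrm{poly}(m,k)\,\sigma^{-\beta}$ is $\beta=2$.*

*Proof.* Apply Theorem 7 with $q=2$ and the largest $K$ satisfying
$$\frac{2^{-K/2}}{c_0\,n\,2^{13}K^5}\ \ge\ 2\sigma\sqrt{d\ln(1/\sigma)} .$$
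Then $K=O(\log(1/\sigma))$. Since $K+1$ violates the inequality, $2^K=\Omega(\sigma^{-2}/\log^{11}(1/\sigma))$.

A single noise coordinate exceeds $2\sigma\sqrt{\ln(1/\sigma)}$ in absolute value with probability at most $2\sigma^2$. So Theorem 7 applies except with probability at most $2nmd\sigma^2\le\sigma$.

On these instances, every polynomial in $m$ and $k$ is polylogarithmic in $1/\sigma$. This rules out every $\beta<2$. Theorem 1 shows that $\beta=2$ is valid. ∎

If $m$ and $k$ are fixed, the growth in $1/\sigma$ must eventually stop. Larger gear ratios show that it continues until the number of iterations reaches $m^{\Omega(k)}$. Let $\mathcal T(n,m,k,d,\sigma)$ be the supremum of $\mathbb E[T]$ in the smoothed model, taken over all inputs of length at most $m$ and all initial assignment maps for means of length at most $k$.

**Theorem 9.** *There is an absolute constant $c$ such that, for all $n\ge2$, $d\ge1$, $k\ge8$, $m\ge ck^3$ and $0<\sigma\le1$,*
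$$\min\left\{\frac{\sigma^{-2}}{(dnm)^c},\ m^{k/c}\right\}\ \le\ \mathcal T(n,m,k,d,\sigma)\ \le\ \min\left\{d\,m^{cn}\sigma^{-2},\ m^{2nk}\right\}.$$

*Proof.* The upper bound follows from Theorem 1 and $T\le m^{2nk}$.

For the lower bound, let $K_0=\lfloor(k-2)/6\rfloor\ge k/14$. Let $q$ be the largest integer with $c_0q^2K_0^2\le m$. For large enough $c$ we have $2m^{1/6}\le q\le m$.

By Markov's inequality, with probability at least $1/2$ all noise vectors have length at most $\sigma\sqrt{2nmd}$. Also, $q^{13}K^5\le m^7$ for $K\le K_0$. Theorem 7 therefore gives $\mathcal T\ge q^K/2$ for every $K\in[K_0]$ with
$$q^K\le Y:=\frac{\sigma^{-2}}{2c_0^2n^3m^{15}d}.$$
If $K_0$ qualifies, then $\mathcal T\ge(q/2)^{K_0}\ge m^{k/84}$. Otherwise the largest qualifying $K$ gives $\mathcal T\ge Y/(2m)$. If no $K$ qualifies, then $Y<m$, and the same bound follows from $T\ge1$. ∎

Without noise, the choice $K=K_0$ shows that the worst-case number of iterations is $m^{\Theta(k)}$ for every fixed $n\ge2$ and every $d\ge1$, provided that $k\ge8$ and $m\ge ck^3$. The planar instance of [4] gives $2^{\Omega(k)}$, but it needs only $m=\Theta(k)$.

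**Remark 10.** The long run moves the mean by much more than the noise level. Take $q=8$. During the first $q^K$ iterations, Lemma 3 gives
$$\theta_1=\frac{\theta_K}{q^{K-1}}+\sum_{i=2}^Kq^{1-i}\varphi_i\ \le\ \frac12+\frac17 .$$
At termination, $\theta_1=1-\varphi_1>3/4$, and $\theta_1\in[0,1]$ throughout. By (4), each of the first $q^K$ means is therefore at Euclidean distance $\Omega(1/(nK))$ from the final one. The proof of Theorem 8 works equally well with $q=8$, and this distance is then $\Omega(1/\log(1/\sigma))$.

## 5 Bounds based on properties of the input data

Suppose that all input points have squared norm at most $B$, and that $\|C_\pi-C_{\pi'}\|^2\ge\varepsilon$ for all distinct assignment maps $\pi,\pi'$. Brüning et al. show that DBA then makes at most $B(m+k)/\varepsilon$ steps [4, Theorem 8]. This bound is attained up to polylogarithmic factors.

**Corollary 11.** *Fix $n\ge2$ and $d\ge1$. For arbitrarily small $\varepsilon$, there is an input with these two properties, with $B=O(1)$ and $m+k=O(\log^2(1/\varepsilon))$, on which DBA performs at least $\varepsilon^{-1}/\mathrm{polylog}(1/\varepsilon)$ iterations from a suitable initial assignment map.*

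*Proof.* Take the perturbed instance of Theorem 8. We check separation as in [4, Lemma 11]. Every nonzero difference $v$ has an entry of absolute value at least $1/(nm)$. Hence $\Pr[|\langle v,y\rangle|\le\sqrt\varepsilon]\le nm\sqrt\varepsilon/\sigma$. For $\varepsilon=\sigma^2/(2nm^{4n+1})^2$, a union bound over all differences gives separation with probability at least $1/2$.

The noise bound in the proof of Theorem 8 holds with probability at least $1-\sigma$, and it implies $B=O(1)$. Some outcome satisfies both events. Since $\varepsilon=\sigma^2/\mathrm{polylog}(1/\sigma)$, the claim follows. ∎

Theorem 7 allows adversarial perturbations, so it also applies to rounding.

**Corollary 12.** *On inputs with coordinates in $\{0,\dots,U\}$, where $U\ge 1$, DBA performs $O(n^5m^4(m+k)d\,U^2)$ iterations. For fixed $n\ge2$ and $d\ge1$ and all sufficiently large $U$, there is such an input with $m=O(\log^2U)$ and $k=O(\log U)$ on which DBA performs $\Omega(U^2/\log^{10}U)$ iterations from a suitable initial assignment map.*

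*Proof.* The initial cost is at most $n(m+k)dU^2$. Coordinates of means are rational with denominator at most $nm$. By (1), an iteration that changes the mean therefore lowers the cost by at least $(nm)^{-4}$. If two consecutive iterations leave the mean unchanged, DBA stops. This proves the upper bound.

For the lower bound, apply Theorem 7 with $q=2$ and the largest $K$ for which the permitted displacement is at least $1/U$. Round the first coordinates to multiples of $1/U$, and scale by $U$. ∎

## 6 Conclusions

For every fixed number $n\ge2$ of sequences and every fixed dimension, the optimal exponent of $1/\sigma$ in a smoothed bound for DBA that is polynomial in $m$ and $k$ is $2$. Up to polylogarithmic factors, the potential function argument of [4] thus already has the best possible dependence on the noise.

Our results do not determine the polynomial factors in $m$ and $k$, and they do not address how the bound grows with $n$. The construction needs two sequences, because neighbouring gears interact through overlapping spans, so it leaves the exponent for $n=1$ open. It would also be interesting to know whether a random initialization lowers the exponent for fixed $n$.
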